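# A short proof of the law of large numbers for particle gradients of Feynman-Kac flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coquelin, Deguest and Munos estimate the gradient of a Feynman-Kac flow by running a particle method on a Markov chain that carries its own derivatives. We give a short, self-contained proof that their estimator is consistent. The difficulty is that the functions averaged over the particles are merely integrable. It disappears if the particle measures are left unnormalized: they are then unbiased, and for unbiased random measures it is enough to check convergence on sets. The same argument covers their weighted and score estimators, and allows unbounded or vanishing potentials. The domination hypothesis printed with the original theorem is insufficient, as we show by an example. We prove the theorem under the domination that the original proof uses.

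## Introduction

Consider a Hidden Markov Model (HMM) with a parameter $\theta$ and a state process $(X_p)_{p\ge0}$, and let $G_p(x)$ be the likelihood of the $p$-th observation when the state is $x$. The likelihood of the data and the filter are

$$\hat\gamma_n(1)=\mathbb E\Big[\prod_{p=0}^nG_p(X_p)\Big],\qquad \hat\eta_n(f)=\frac1{\hat\gamma_n(1)}\,\mathbb E\Big[f(X_n)\prod_{p=0}^nG_p(X_p)\Big].$$

Fitting $\theta$ by gradient ascent calls for the derivatives of these quantities. The same formulas define a Feynman-Kac (F-K) model for general nonnegative potentials $G_p$. In that setting, Coquelin, Deguest and Munos [2] introduced an estimator of $\nabla[\hat\eta_n(f)]$ based on infinitesimal perturbation analysis (IPA); see also [3]. Their main result, [2, Theorem 2], states that it converges in probability as the number of particles grows.

The proof has two parts. One differentiates under an expectation, and then applies a particle law of large numbers to the derivatives. The second part carries the work, because these derivatives are only known to be integrable. In [2] it is quoted from Douc and Moulines [7].

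Earlier treatments of this step fall into three groups.

*Bounded functions.* For bounded potentials and test functions there is an elementary induction over prediction, updating and selection, as in Crisan and Doucet [4]. It does not cover the integrable functions needed here.

*Integrable functions.* Douc and Moulines [7] first prove limit theorems for triangular arrays. They then carry through the algorithm a "proper set" of test functions and a negligibility condition on the largest weight. Cappé, Moulines and Rydén [1, Chapter 9] and Rohrbach and Jack [10] also rely on an array theorem, and verify its tightness and conditional tail hypotheses at each sampling step. A conditional truncation of the same kind is used in the recent [14, Appendix B.6]. The statement closest to our Theorem 1 is Webber's [13, Theorem 2.2], which treats unnormalized measures under first moment conditions, for conditionally independent selection. Our comparison with [13] concerns only the statement and the advice, given there, to work with unnormalized measures.

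*Differentiated particle filters.* Ścibior and Wood [11] obtain related estimators by automatic differentiation and take the particle limit from the literature. Tan et al. [12, Section S5] exchange the derivative and the particle limit by a compactness argument, under uniform bounds on gradients and Hessians.

The purpose of this note is to make the integrable case as easy as the bounded one. We keep the three-step induction of [4], but run it on indicator functions and unnormalized measures. A single triangle inequality (Lemma 1) then replaces the array theorem, the tail conditions, the proper sets and the control of the largest weight. The only variance we need is that of a sum of independent indicators.

The ingredients are classical. Unbiasedness of the unnormalized measures is due to Del Moral (see [5]), extension by density is the usual way to pass from $L^2$ to $L^1$ in the mean ergodic theorem, and differentiation under a Lipschitz bound is standard in IPA [9]. The estimators and the gradient formula are those of [2]. What is offered here is the shorter argument.

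One correction is unavoidable: **read literally, [2, Theorem 2] is false** (Example 4.1). It assumes a Lipschitz bound on $f(X_n)$, while its proof needs that bound on $\prod_pG_p(X_p)$ and on $f(X_n)\prod_pG_p(X_p)$. We assume it for these two variables, and so cover every case in which that step of [2] is valid.

Section 1 proves the particle law of large numbers and Section 2 deduces the gradient theorems. Together they form the whole proof, and they use no result from the references. Section 3 compares the hypotheses with those of [2] and returns to HMMs. The Appendix contains two counterexamples.

## Notations

- The horizon $n$ and a point $\theta$ of an open set $\Theta\subset\mathbb R^{n_\theta}$ are fixed. Dependence on $\theta$ is usually left implicit.
- As in [2], $\nabla f$ and $f'$ are the partial derivatives in the parameter and in the state. For a random variable $H$, $\nabla H$ is the total derivative in $\theta$ with the noise held fixed. Gradients are row vectors.
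- For a measure $\lambda$ and a kernel $M$, we write $\lambda(\varphi)=\int\varphi\,d\lambda$ and $\lambda M(A)=\lambda(M(\cdot,A))$. All sets and functions are measurable.
- Limits are taken as the number $N$ of particles tends to infinity.

## 1 F-K models and their particle approximation

### 1.1 Feynman-Kac models

Let $(X_p)$ be a Markov chain on measurable spaces $E_p$, with transition kernels $M_p$. We start it at time $-1$ from a fixed point, so that $M_0$ gives the law of $X_0$. For potentials $G_p:E_p\to[0,\infty)$, put

$$\hat\gamma_p(\varphi)=\mathbb E\Big[\varphi(X_p)\prod_{q=0}^pG_q(X_q)\Big],\qquad \hat\eta_p=\frac{\hat\gamma_p}{\hat\gamma_p(1)}.$$

We assume throughout that $0<\hat\gamma_p(1)<\infty$ for $p\le n$. The measure $\hat\gamma_{-1}$ is the Dirac mass at the starting point, and the Markov property gives

$$\hat\gamma_p(A)=(\hat\gamma_{p-1}M_p)(G_p\mathbf 1_A).\tag{1}$$

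### 1.2 Interacting particle methods

Place $N$ particles $\xi_{i,-1}$ at the starting point. For $p=0,\dots,n$, perform three steps.

**Prediction.** Draw $\tilde\xi_{i,p}\sim M_p(\xi_{i,p-1},\cdot)$, independently given the past.

**Updating.** Set $\hat w_{i,p}=G_p(\tilde\xi_{i,p})/\sum_jG_p(\tilde\xi_{j,p})$. If the denominator vanishes, take equal weights.

**Selection.** Draw indices $k_1,\dots,k_N$ and set $\xi_{i,p}=\tilde\xi_{k_i,p}$.

As in [2], the selection scheme must be unbiased and consistent. We need this only on sets.

**Assumption 1.** For every $p\le n$ and every set $A$, the selection error

$$D_p(A)=\frac1N\sum_i\mathbf 1_A(\xi_{i,p})-\sum_i\hat w_{i,p}\mathbf 1_A(\tilde\xi_{i,p})$$

(a) has mean zero given everything drawn before this selection, and (b) tends to $0$ in probability.

In multinomial, stratified and residual selection, the indices are conditionally independent (some may be deterministic), and index $j$ is chosen $N\hat w_{j,p}$ times on average. Hence (a) holds and $\mathbb E[D_p(A)^2]\le1/(4N)$, which gives (b).

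For random finite measures $\lambda^N$ and a deterministic finite measure $\lambda$, write $\lambda^N\rightsquigarrow\lambda$ if

$$\mathbb E[\lambda^N(\varphi)]=\lambda(\varphi)\ \text{ for all }N,\qquad\text{and}\qquad\mathbb E|\lambda^N(\varphi)-\lambda(\varphi)|\to0,\tag{2}$$

whenever $\varphi$ is an indicator function.

**Lemma 1** (From sets to integrable functions)**.** *If $\lambda^N\rightsquigarrow\lambda$, then (2) holds for every $\varphi\in L^1(\lambda)$.*

*Proof.* By linearity, (2) holds for simple functions. The identity in (2) extends to nonnegative functions by monotone convergence, and hence to $L^1(\lambda)$. For any simple $\psi$, it follows that

$$\mathbb E|\lambda^N(\varphi)-\lambda(\varphi)|\le\mathbb E|\lambda^N(\psi)-\lambda(\psi)|+2\lambda(|\varphi-\psi|).$$

The first term tends to $0$, and the choice of $\psi$ makes the second arbitrarily small. □

**Theorem 1** (Law of large numbers for the particles)**.** *Under Assumption 1, for every $\varphi\in L^1(\hat\eta_n)$,*

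$$\frac1N\sum_i\varphi(\xi_{i,n})\xrightarrow{\mathbb P}\hat\eta_n(\varphi)\qquad\text{and}\qquad\sum_i\hat w_{i,n}\varphi(\tilde\xi_{i,n})\xrightarrow{\mathbb P}\hat\eta_n(\varphi).$$

*Proof.* Let $c_{-1}=1$ and $c_p=c_{p-1}\frac1N\sum_iG_p(\tilde\xi_{i,p})$. Attach a measure to each of the three steps:

$$\tilde\gamma_p^N=\frac{c_{p-1}}N\sum_i\delta_{\tilde\xi_{i,p}},\qquad\hat\gamma_p^N=c_p\sum_i\hat w_{i,p}\delta_{\tilde\xi_{i,p}},\qquad\bar\gamma_p^N=\frac{c_p}N\sum_i\delta_{\xi_{i,p}}.$$

We have $\bar\gamma_{-1}^N=\hat\gamma_{-1}$. Suppose that $\bar\gamma_{p-1}^N\rightsquigarrow\hat\gamma_{p-1}$, and fix a set $A$.

*Prediction.* Given the past, $\tilde\gamma_p^N(A)$ is $c_{p-1}/N$ times a sum of $N$ independent indicators. Its conditional mean is $\bar\gamma_{p-1}^N(M_p(\cdot,A))$ and its conditional standard deviation is at most $c_{p-1}/\sqrt N$. Therefore

$$\mathbb E\big|\tilde\gamma_p^N(A)-\bar\gamma_{p-1}^N(M_p(\cdot,A))\big|\le\frac{\mathbb E[c_{p-1}]}{\sqrt N}=\frac{\hat\gamma_{p-1}(1)}{\sqrt N}.$$

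Lemma 1 with $\varphi=M_p(\cdot,A)$ gives $\tilde\gamma_p^N\rightsquigarrow\hat\gamma_{p-1}M_p$.

*Updating.* We have $\hat\gamma_p^N(A)=\tilde\gamma_p^N(G_p\mathbf 1_A)$. By (1), Lemma 1 applies with $\varphi=G_p\mathbf 1_A$ and gives $\hat\gamma_p^N\rightsquigarrow\hat\gamma_p$. In particular $c_p\to\hat\gamma_p(1)$ in $L^1$.

*Selection.* The difference $\bar\gamma_p^N(A)-\hat\gamma_p^N(A)=c_pD_p(A)$ has mean zero by (a). Since $|D_p(A)|\le1$, (b) yields

$$\mathbb E|c_pD_p(A)|\le\mathbb E|c_p-\hat\gamma_p(1)|+\hat\gamma_p(1)\,\mathbb E|D_p(A)|\to0.$$

Thus $\bar\gamma_p^N\rightsquigarrow\hat\gamma_p$, which completes the induction.

On the event $\{c_n>0\}$, the two averages in the statement are $\bar\gamma_n^N(\varphi)/c_n$ and $\hat\gamma_n^N(\varphi)/c_n$. The numerators converge in $L^1$ to $\hat\gamma_n(\varphi)$ by Lemma 1, and $c_n$ converges in $L^1$ to $\hat\gamma_n(1)>0$. □

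## 2 Gradient estimation of F-K flows

### 2.1 The IPA estimator

Let each $E_p$, $p\ge0$, be an open subset of a Euclidean space. Let $X_p=F_p(X_{p-1},U_p)$, where the $U_p$ are independent with a law $\nu$ that does not depend on $\theta$, and $F_0$ ignores its first argument. Put

$$V=f(X_n),\qquad W=\prod_{p=0}^nG_p(X_p).$$

Call a parametrized random variable $H$ *dominated* if there is an integrable $C$ such that, for every small enough $h$,

$$|H_{\theta+h}-H_\theta|\le C\|h\|\quad\text{a.s.}$$

**Assumption 2.**

1. The functions $F_p(\cdot,u)$, $G_p$ and $f$ are differentiable in $(\theta,x)$.
2. The variables $W$ and $VW$ are dominated.

The augmented chain $(X_p,Z_p,R_p)$ of [2] is defined by $Z_{-1}=0$, $R_{-1}=0$ and

$$Z_p=\nabla F_p(X_{p-1},U_p)+F_p'(X_{p-1},U_p)Z_{p-1},\qquad R_p=R_{p-1}+\frac{\nabla G_p(X_p)+G_p'(X_p)Z_p}{G_p(X_p)}.$$

The fraction is read as $0$ where $G_p(X_p)=0$. Let $\hat\zeta_n$ be the normalized F-K measure of this chain for the potentials $G_p(x)$. Let $(x_i,z_i,r_i)_{i\le N}$ be the selected particles at time $n$ when the method of Section 1.2 is applied to it.

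**Theorem 2** (Law of large numbers for the IPA estimator)**.** *Let Assumptions 1 and 2 hold, and let $f\in L^1(\hat\eta_n)$. Then $\hat\eta_n(f)$ is differentiable at $\theta$, and*

$$\frac1N\sum_{i=1}^N\Big(\nabla f(x_i)+f'(x_i)z_i+f(x_i)\Big(r_i-\frac1N\sum_{j=1}^Nr_j\Big)\Big)\xrightarrow{\mathbb P}\nabla[\hat\eta_n(f)].\tag{3}$$

*The same holds if both averages are replaced by the weighted averages before selection.*

*Proof.* Put $\Phi(x,z,r)=\nabla f(x)+f'(x)z+f(x)r$. The chain rule gives $\nabla X_p=Z_p$ and $\nabla[G_p(X_p)]=G_p(X_p)(R_p-R_{p-1})$. The second identity also holds where $G_p(X_p)=0$, because a nonnegative differentiable function has zero derivative at each of its zeros. By the product rule,

$$\nabla W=WR_n,\qquad\nabla(VW)=W\,\Phi(X_n,Z_n,R_n).\tag{4}$$

Let $H$ be $W$ or $VW$. It is integrable, and its partial derivatives are almost surely bounded by $C$. Along any sequence $h\to0$, the quotient $|H_{\theta+h}-H_\theta-\nabla H\,h|/\|h\|$ tends to $0$ and is at most $C+\|\nabla H\|$. Dominated convergence gives $\nabla\mathbb E[H]=\mathbb E[\nabla H]$. In view of (4), the coordinate $r$ and the function $\Phi$ are $\hat\zeta_n$-integrable, and

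$$\nabla\mathbb E[W]=\mathbb E[W]\,\hat\zeta_n(r),\qquad\nabla\mathbb E[VW]=\mathbb E[W]\,\hat\zeta_n(\Phi).\tag{5}$$

The quotient rule for $\hat\eta_n(f)=\mathbb E[VW]/\mathbb E[W]$ now gives

$$\nabla[\hat\eta_n(f)]=\hat\zeta_n(\Phi)-\hat\zeta_n(f)\,\hat\zeta_n(r).\tag{6}$$

Each estimator is the right side of (6) with $\hat\zeta_n$ replaced by a particle average. Apply Theorem 1, for the augmented chain, to $f$ and to the components of $\Phi$ and $r$. □

The weighted version is the corrected form of [2, Theorem 4].

### 2.2 The score estimator

Return to general state spaces. Suppose that $M_p(x,dx')=m_p(x,x')\rho_p(dx')$, where the probability measures $\rho_p$ do not depend on $\theta$, and that $m_p$, $G_p$ and $f$ are differentiable in $\theta$. With the same convention at zeros, put

$$S_p=\sum_{q=0}^p\Big(\frac{\nabla m_q}{m_q}(X_{q-1},X_q)+\frac{\nabla G_q}{G_q}(X_q)\Big).$$

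Let $(x_i,s_i)_{i\le N}$ be the selected particles at time $n$ for the chain $(X_p,S_p)$.

**Theorem 3** (Law of large numbers for the score estimator)**.** *On the path space with the measure $\rho=\rho_0\otimes\dots\otimes\rho_n$, let $V$ be $f$ evaluated at the last coordinate and let $W=\prod_{p=0}^nm_pG_p$. Suppose that $W$ and $VW$ are dominated, that $f\in L^1(\hat\eta_n)$, and that Assumption 1 holds. Then*

$$\frac1N\sum_{i=1}^N\Big(\nabla f(x_i)+f(x_i)\Big(s_i-\frac1N\sum_{j=1}^Ns_j\Big)\Big)\xrightarrow{\mathbb P}\nabla[\hat\eta_n(f)].$$

*Proof.* Put $\Phi(x,s)=\nabla f(x)+f(x)s$. As functions of the path, $\nabla W=WS_n$ and $\nabla(VW)=W\Phi(X_n,S_n)$. The image of $W\,d\rho$ under $(X_n,S_n)$ is the unnormalized F-K measure of the chain $(X_p,S_p)$. The proof of Theorem 2 therefore applies from (4) on, with $s$ in place of $r$ and expectations of $W$ and $VW$ taken under $\rho$. □

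## 3 Remarks and applications

### 3.1 Remarks about the assumptions

**Test functions and potentials.** In [2] the potentials are bounded, and $f$ belongs to a class $B_n$ defined by $B_0=L^1(\hat\eta_0)$ and $B_p=\{f\in L^1(\hat\eta_p):M_p(\cdot,G_pf)\in B_{p-1}\}$. Our conditions $\hat\gamma_p(1)<\infty$ and $f\in L^1(\hat\eta_n)$ follow from these.

**Domination.** Assumption 1(3) of [2] says that $V$ is dominated. Domination of $VW$, and of $W$ in the case $f=1$, is then inferred from [2, Proposition 2(3)]. The proof of that proposition omits the last term of

$$V_{\theta+h}W_{\theta+h}-V_\theta W_\theta=(V_{\theta+h}-V_\theta)W_{\theta+h}+V_\theta(W_{\theta+h}-W_\theta).$$

Our Assumption 2(2) is the conclusion of that inference.

The same identity gives a criterion in terms of the separate factors. Suppose that the potentials are at most $b$ near $\theta$, that $V$ and the $G_p(X_p)$ are dominated with bounds $C$ and $C_p$, and that $\mathbb E[|V|C_p]<\infty$ for each $p$. Telescoping shows that $W$ is dominated with bound $b^n\sum_pC_p$. Hence $VW$ is dominated with bound $b^{n+1}C+b^n|V|\sum_pC_p$.

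Domination served only to obtain (5). If $\nabla W$ and $\nabla(VW)$ are merely integrable, the estimator still converges to the right side of (6). It is then consistent if and only if (6) holds.

**Selection.** Assumption 1(a) is Equation (7) of [2]. Assumption 1(b) makes precise the consistency required in the pseudo-code there, and it cannot be dropped (Example 4.2).

It also loses no generality, because it follows from the law of large numbers quoted in [2]. Indeed, assume (a), and assume that $\frac1N\sum_i\mathbf 1_A(\xi_{i,p})\to\hat\eta_p(A)$ in probability for all $p\le n$ and all $A$. If (b) holds before time $p$, the prediction and updating steps of our proof show that the weighted average at time $p$ has the same limit. So (b) holds at time $p$, and by induction at all times.

### 3.2 Application to HMMs

In an HMM the log-likelihood is $l_n=\log\hat\gamma_n(1)$. Under the hypotheses of Theorem 2 with $f=1$, Equation (5) and Theorem 1 give

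$$\frac1N\sum_ir_i\xrightarrow{\mathbb P}\nabla l_n.$$

**Example 3.1** (Autoregressive model)**.** Let $X_p=\phi X_{p-1}+\sigma U_p$ be stationary, with $|\phi|<1$, $\sigma>0$ and standard Gaussian noise. Let $G_0=1$, and for $p\ge1$ let $G_p(x)$ be the $\mathcal N(ax,\beta^2)$ density at the $p$-th observation, with $\beta>0$. Take $f$ polynomial. On a small ball around $\theta=(\phi,\sigma,a,\beta)$, both $\|\nabla W\|$ and $\|\nabla(VW)\|$ are bounded by a fixed polynomial in $\sum_{p\le n}|U_p|$. Assumption 2 follows from the mean value theorem.

## 4 Appendix

**Example 4.1** (Domination of $f(X_n)$ is not enough)**.** Let $\Theta=E_p=\mathbb R$, $F_p(x,u)=u$ and $\nu(du)=\frac12(1+u^2)^{-3/2}du$. This law is symmetric and has a finite first moment. Use multinomial selection, and set

$$f(x)=x,\qquad G_p=1\ \ (p<n),\qquad G_n(x)=1+\psi(\theta x),\qquad\psi(t)=\frac{t^3}{1+t^4}.$$

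All these functions are smooth, and $\frac14\le G_n\le\frac74$. The variable $f(X_n)$ does not depend on $\theta$, so it is dominated. Moreover $f\in B_n$, since $f$ is integrable and $M_n(\cdot,G_nf)$ is constant. Thus every hypothesis of [2, Theorem 2] holds. Each $G_p(X_p)$ is dominated too, because $\psi$ is Lipschitz.

At $\theta=0$ we have $\nabla f=0$, $Z_n=0$ and $R_n=X_n\psi'(0)=0$. The estimator (3) is therefore $0$ for every $N$.

On the other hand, $\psi$ is odd, so $\hat\gamma_n(1)=1$ and $\hat\eta_n(f)=\int x\,\psi(\theta x)\,\nu(dx)$. This is an odd function of $\theta$. The substitution $t=\theta x$ and monotone convergence give, as $\theta\downarrow0$,

$$\frac{\hat\eta_n(f)}\theta=\frac12\int_{\mathbb R}\frac{t^4\,dt}{(1+t^4)(\theta^2+t^2)^{3/2}}\longrightarrow\int_0^\infty\frac{t\,dt}{1+t^4}=\frac\pi4.$$

The gradient at $0$ exists and equals $\pi/4$, so the estimator is not consistent. With $\rho_p=\nu$ and $m_p=1$, the same example contradicts the printed form of [2, Theorem 3].

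**Example 4.2** (Unbiased selection is not enough)**.** This phenomenon is known; see [6, 8]. Take $F_p(x,u)=u$, $\nu=\mathcal N(0,1)$, $G_p=1$ and $f(x)=\theta x$. At each selection, choose one particle uniformly and copy it $N$ times. Assumptions 1(a) and 2 hold and the gradient is $0$, but the estimator (3) has law $\mathcal N(0,1)$ for every $N$.
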